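# The Cost of Serving Every $k$: Tight Bounds for Quadtree-Based Hierarchical $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel algorithm of Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson for hierarchical $k$-median runs a greedy procedure on a randomly shifted quadtree. For $n$ points of $\{0,\dots,\Delta\}^d$, its expected approximation ratio is $O(d\log\Delta)$ for each fixed $k$, and the expected maximum $R$ of the ratio over all $k$ is $O(d\log\Delta\log(dn\Delta))$. We study how far these bounds can be improved when $d\le\log n$ and $\mathrm{polylog}\,n\le\Delta\le n$, with repeated points allowed.

We show that both bounds are tight. In fact we determine the whole tail: in the worst case, $\Pr[R>t]=\Theta(\min\{1,d\log n/t\})$ for all $t$ up to a fixed small power of $\Delta$. So the factor $\log\Delta$ is real but comes from rare shifts, and a simple choice between two independent quadtrees has expected maximum ratio $O(d\log n\log\log n)$. Finally, we show that on every data-oblivious tree the greedy procedure has maximum ratio $\Omega(\sqrt d\log n/\log\log n)$ with probability $0.99$ on some input, even if one keeps the best of any constant number of trees. One oblivious tree achieves $O(\sqrt d\log n)$ with probability $0.99$, so this barrier is tight up to a factor $\log\log n$.

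## 1 Introduction

A hierarchical clustering offers a solution for every number of clusters, and a user may inspect many of them before choosing one. The classic objective for hierarchical $k$-median [12, 13] is therefore the *maximum* over $k$ of the ratio between the cost of the $k$-th clustering and the optimal $k$-median cost. A constant ratio can be achieved sequentially [12, 13].

Cohen-Addad et al. [4] gave the first parallel algorithm with a guarantee for the Euclidean problem. It embeds the input into a randomly shifted quadtree and solves the tree instance exactly with a greedy procedure. The tree is *oblivious*: it does not depend on the data, so each point can find its own leaf. For fixed $k$ the expected ratio is $O(d\log\Delta)$. For the maximum over $k$, they add up this bound over $O(\log(dn\Delta))$ representative values of $k$. The same bound reappears in the low-sensitivity variant of Li et al. [11]. Replacing a maximum by a sum looks wasteful, and one might hope that the extra logarithm is an artifact.

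Later work improved the guarantee for a fixed $k$. For polynomially bounded $\Delta$, parallel tree embeddings are known with distortion $O(\log^{1.5}n)$ [1] and, using data-dependent trees, $O(\log n)$ [9]. Czumaj et al. [6] obtain a constant factor for flat $k$-median without trees. We know of no earlier lower bound on the extra cost of serving all $k$ with one random tree. Lower bounds on distortion [2, 14] do not give one, because the tree optimum can repair a badly stretched pair by opening a center, and because the output is charged Euclidean distances. The lower bounds for quadtrees in [5, Appendix A] and for threshold trees in [7] concern squared distances and a single $k$, respectively.

**Our Results.** Let $R$ be the maximum ratio over all $k$. Our lower bounds use inputs with repeated points, which [4] permits, and assume that $n$ is sufficiently large and

$$1\le d\le\log n,\qquad (\log n)^{1000}\le\Delta\le n. \tag{$\star$}$$

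We have not optimized constants. Under $(\star)$ we prove the following.

1. *The analysis of [4] is tight in every factor.* In the worst case, $\mathbf E[R]=\Theta(d\log\Delta\log n)$, and the expected ratio for a fixed $k$ is $\Theta(d\log\Delta)$ (Theorem 3.1).
2. *The tail is known up to constants.* In the worst case, $\Pr[R>t]=\Theta(\min\{1,d\log n/t\})$ for $1\le t\le\Delta^{1/200}$ (Theorems 3.1 and 4.1). In particular, the unmodified algorithm has $R=O(d\log n)$ with probability $0.99$. This is a factor $\log\Delta$ better than Markov's inequality gives from [4].
3. *Two quadtrees are better than one.* A rule that looks only at tree costs picks one of two independent quadtrees and achieves $\mathbf E[R]=O(d\log n\log\log n)$ (Theorem 4.5).
4. *No oblivious tree does much better.* For any $q$ oblivious trees, with $q\le n^{c/\log\log n}$ for a small constant $c$, there is an input on which, with probability $0.99$, the greedy procedure has
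$$R=\Omega\left(\frac{\sqrt d\,\log n}{\log(2q)\,\log\log n}\right)$$
on all of them (Theorem 5.1). Ball carving gives $R=O(\sqrt d\log n)$ with probability $0.99$ from one tree, and $\mathbf E[R]=O(\sqrt d\log n\log\log n)$ from two.

**Properties, extensions and limitations.** *Notion of cost.* The lower bounds are on the Euclidean cost of the returned clusters, and they hold even if each cluster is given its best center afterwards. The upper bounds hold for the larger tree cost.

*Repetition.* The usual way to turn a guarantee for each $k$ into one for all $k$ is to try several trees and keep the best. Item 4 shows that polylogarithmically many trees still leave a ratio of $\Omega(\sqrt d\log n/(\log\log n)^2)$.

*Limitations.* Item 4 concerns the greedy procedure and assignment rule of [4] on oblivious trees. It says nothing about data-dependent trees or other parallel algorithms. We use ball carving only to show that the barrier is nearly tight, and make no claim about its running time. The doubly logarithmic gaps in item 4 remain open.

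## 2 Preliminaries

Logarithms are binary, $\Delta$ is a power of two, and $\Gamma=\{0,\dots,\Delta\}^d$. An input is a multiset of at most $n$ points of $\Gamma$. Its $N\ge2$ distinct points are called *locations*, and the *weight* $w(x)$ of a location is its multiplicity. We write $\mathrm{OPT}(k)$ for the optimal $k$-median cost with centers in $\mathbb R^d$. We consider only $1\le k<N$, so $\mathrm{OPT}(k)\ge1$.

A *tree* $T$ is a rooted tree with leaf set $\Gamma$, together with a distance $\mathrm{DIST}_T(x,y)$ that depends only on the lowest common ancestor $\mathrm{lca}(x,y)$ and strictly increases towards the root. We identify a node with its set of leaves. A random tree is *oblivious* if its distribution depends only on $n,d,\Delta$. A *2-RHST* is a tree with shortest-path distances in which all leaves have the same depth, edges of the same level have the same length, and lengths halve at each level going down. We write $\mathrm{OPT}_T(k)$ for the optimal cost of $k$ locations as centers under $\mathrm{DIST}_T$.

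**The greedy procedure.** In step $k$, the procedure of [4] opens a location $c_k$ that minimizes the tree cost of $\{c_1,\dots,c_k\}$, with ties broken arbitrarily. In the $k$-th clustering, a point finds its lowest ancestor that contains one of $c_1,\dots,c_k$, and joins the earliest center in that ancestor. Let $\rho_k$ be the Euclidean cost of this clustering divided by $\mathrm{OPT}(k)$, and let $R=\max_k\rho_k$.

**Theorem 2.1** ([4, Theorem 3.2]) *On a 2-RHST, the centers $c_1,\dots,c_k$ have tree cost $\mathrm{OPT}_T(k)$ for every $k$.*

**The shifted quadtree.** Add a uniform shift from $\{0,\dots,\Delta-1\}^d$ to all points, and recursively halve the cube $[0,2\Delta)^d$ down to cells of side $1$. (The real-valued shift of [4] matters only through its integer part.) A cell of side $\sigma$ is joined to its parent by an edge of length $\sqrt d\,\sigma$. If $\lambda$ is the side of the smallest cell containing $x$ and $y$, then

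$$\mathrm{DIST}_T(x,y)=2\sqrt d\,(\lambda-1)\ \ge\ \|x-y\|.$$

Both of our lower bounds use the next two facts. The first is the triangle inequality.

**Observation 2.2** *A cluster that contains locations $x$ and $y$ costs at least $\min\{w(x),w(y)\}\,\|x-y\|$, whatever its center.*

**Lemma 2.3** *Suppose that some locations are designated as* cloud points, *and that each of them weighs more than all non-cloud locations together. On any tree:*

*(i) The first center opened in a node that contains a cloud point is a cloud point.*

*(ii) If two distinct locations $x,y$ are in the same cluster and $\mathrm{lca}(x,y)$ contains a cloud point, then that cluster contains a cloud point.*

*Proof.* (i) Suppose a non-cloud location $c$ is the first center opened in such a node $Q$. Let $y$ be a cloud point of $Q$ nearest to $c$ in $T$, and let $\delta=\mathrm{DIST}_T(c,y)$. Let $A\ni c$ and $A'\ni y$ be children of $\mathrm{lca}(c,y)$. Then $A$ has no cloud point, so $w(A)<w(y)$.

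Points outside $A\cup A'$ are equally far from $c$ and $y$, and all earlier centers lie outside $Q$. If $c$ is opened, the points of $A\cup A'$ pay at least $\delta\,w(A')$. If $y$ is opened instead, they pay at most $\delta\,(w(A)+w(A')-w(y))$, which is less. This contradicts the greedy choice.

(ii) Let $Q=\mathrm{lca}(x,y)$. If $Q$ contains no center, all locations of $Q$ are in one cluster. Otherwise the common center $z$ of $x$ and $y$ lies in $Q$, and one of the two, say $x$, has $\mathrm{lca}(x,z)=Q$. Then $Q$ is the lowest ancestor of $x$ containing a center, so $z$ is the earliest center in $Q$. By (i), $z$ is a cloud point. $\square$

## 3 A Tight Lower Bound for the Shifted Quadtree

The idea is to place copies of a short segment, with lengths $1,2,4,\dots$, at the same position modulo a large power of two. A run of $r$ zeros in the binary expansion of the shift makes the tree see about $r$ consecutive segments as equally long. A slight tilt in the weights then makes the greedy procedure give up the longest of them when it should give up the shortest, and it loses a factor $2^r$. The run can start at $\Theta(\log n)$ places, and each place corresponds to a different $k$. Cloud points turn this mistake into a further loss of a factor $d$.

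**Theorem 3.1** *Assume $(\star)$. There is a distribution over inputs, all with the same number $N$ of locations, such that for the shifted quadtree*

$$\Pr[R>t]=\Omega\left(\min\left\{1,\frac{d\log n}{t}\right\}\right)\quad\text{for all }1\le t\le\Delta^{1/200},$$

$$\mathbf E[R]=\Omega(d\log\Delta\log n),\qquad \mathbf E[\rho_{N-1}]=\Omega(d\log\Delta).$$

*If each point is instead charged its Euclidean distance to the nearest of $c_1,\dots,c_k$, the three bounds hold with the factor $d$ deleted.*

The probability is over both the input and the shift. By averaging, each bound also holds for some fixed input, which for the first bound may depend on $t$. The two expectation bounds match Theorem 4.1 of [4].

### 3.1 The Instance

Set

$$H=4\left\lfloor\frac{\log\Delta}{160}\right\rfloor,\qquad D=2^{4H},\qquad K=2D,\qquad B=\left\lfloor\frac{\log n}{4\log K}\right\rfloor,$$

$$h=\lceil d/2\rceil,\qquad h'=\lfloor d/2\rfloor,\qquad \eta=\lfloor\log h\rfloor.$$

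By $(\star)$ we have $D\le\Delta^{1/10}$, $2^{H/4}\ge\log^6n$ and $\eta\le H/4$. Also $B\ge2$, $K^B\le n^{1/4}$ and $\Omega(\log n)\le BH\le\log n$.

We write a point as a pair: its first $h$ coordinates and its last $h'$ coordinates. Let $\mathbf 1$ denote an all-ones vector. For each *block* $b\in\{0,\dots,B-1\}$, choose an independent uniform offset $o_b\in\{0,\dots,D-1\}^h$. For $0\le i<H$, *gadget* $(b,i)$ consists of:

- an *anchor* $a_{b,i}=\big(o_b+D\mathbf 1+4D(bH+i)e_1,\ D\mathbf 1\big)$;
- a *probe* $p_{b,i}=a_{b,i}-(2^i\mathbf 1,\,0)$;
- if $d\ge2$, the cloud points $a_{b,i}+(0,\,2^{i+\eta}\varepsilon)$ for $\varepsilon\in\{-1,1\}^{h'}$.

Probe $(b,i)$ has weight $(2H-i)K^b$. Let $W\le4H^2K^{B-1}$ be the total weight of the probes. Each anchor has weight $DW$ and each cloud point has weight $2BHDW$, so Lemma 2.3 applies.

The total weight is at most $4(BH)^2DW\sqrt n\le8n^{3/4}\log^4n\le n$. All coordinates lie between $0$ and $4DBH+3D\le\Delta$. Locations of different gadgets differ by more than $D$ in the first coordinate, so a cell of side at most $D$ meets at most one gadget.

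For $\nu\in\{1,\dots,h\}$, let $u_{b,\nu}$ be the $\nu$-th coordinate of the shifted anchors of block $b$, taken modulo $D$. These numbers are independent and uniform, so all their bits are independent and fair. We number the bits from $0$, starting with the least significant.

Let $\lambda_{b,i}$ be the side of the smallest cell containing $p_{b,i}$ and $a_{b,i}$. In coordinate $\nu$, the grid of side $2^\ell$ separates them exactly when $u_{b,\nu}\bmod 2^\ell<2^i$. Thus, for $i\le\ell\le4H$,

$$\lambda_{b,i}>2^\ell\iff\text{for some }\nu,\text{ bits }i,\dots,\ell-1\text{ of }u_{b,\nu}\text{ are all zero}. \tag{1}$$

An empty range of bits counts as all zero. Call the outcome *regular* if no $u_{b,\nu}$ has bits $H-1,\dots,4H-1$ all zero. This fails with probability at most $Bh\,2^{-3H}\le2^{-2H}$. In a regular outcome, $2\le\lambda_{b,i}\le D$ for all $b,i$, and $\lambda_{b,i}$ is non-decreasing in $i$.

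**Lemma 3.2** *In a regular outcome, order the probes lexicographically by $(b,\lambda_{b,i},-i)$. For $1\le v\le BH$, the locations that are not centers at $k=N-v$ are the first $v$ probes in this order.*

*Proof.* A solution that opens all anchors and cloud points has tree cost less than $2\sqrt d\,DW$. A solution that omits one of them costs at least that much. So by Theorem 2.1, only probes are omitted.

Cells are product sets. Hence a cell containing a probe and a cloud point of its gadget also contains the anchor. Omitting $p_{b,i}$ therefore costs exactly

$$2\sqrt d\,(2H-i)K^b(\lambda_{b,i}-1),$$

whichever other probes are omitted. These costs strictly increase along the stated order. Across blocks, this holds because $K=2D$. Within a block, the weights differ by a factor less than $2$, while $\lambda-1$ more than doubles when $\lambda$ doubles. For equal $\lambda$, a larger $i$ has a smaller weight. So the optimum is unique and is as claimed. $\square$

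### 3.2 Runs of Zeros

Fix a block $b$, a coordinate $\nu\le h$, and integers $0\le j<H/2$ and $0\le r\le H/4$. Put $j'=j+r$ and $\ell=j'+\eta$, so that $\ell\le H-1$. Define two events.

- $F(b,\nu,j,r)$: bits $j,\dots,\ell-1$ of $u_{b,\nu}$ are zero, and bit $\ell$ is one.
- $E(b,\nu,j,r)$: the event $F(b,\nu,j,r)$ holds and, if $h\ge2$, among the numbers $u_{b,\nu'}$ with $\nu'\ne\nu$, some has bits $j'+1,\dots,\ell$ all zero but none has bits $j',\dots,\ell$ all zero.

**Lemma 3.3** *Suppose the outcome is regular and $E(b,\nu,j,r)$ holds. For $k=N-(bH+j+1)$ we have $\rho_k\ge d\,2^r/35$. With nearest-center charges the ratio is at least $2^r/5$.*

*Proof.* By (1), $\lambda_{b,j}>2^\ell$ and $\lambda_{b,j'}\le2^{\ell+1}$. Also by (1), $\lambda_{b,j'+1}>2^{\ell+1}$ if $j'+1<H$. (For $h=1$ we have $j'=\ell$, and the relevant range of bits is empty.) So probes $j,\dots,j'$ of block $b$ all have $\lambda=2^{\ell+1}$, and $j'$ is the largest index with this value. At most $j$ probes of the block come before probe $j'$ in the order of Lemma 3.2. Hence $p=p_{b,j'}$ is not a center, while all anchors and cloud points are.

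The lowest ancestor of $p$ containing a center is the cell $Q$ of side $2^{\ell+1}$ that contains $p$ and its anchor. Suppose $d\ge2$. In each of the last $h'$ coordinates, moving from the anchor by one of $\pm2^\ell$ stays inside $Q$. Since $2^\ell=2^{j'+\eta}$, the cell $Q$ contains a cloud point. By Lemma 2.3(i), $p$ joins a cloud point of its gadget, at distance at least $2^\ell\sqrt{h'}$. If $d=1$, then $p$ joins its anchor, at distance $2^{j'}=2^\ell$. In both cases, Observation 2.2 shows that the clustering costs at least

$$HK^b\,2^\ell\sqrt{d/3}.$$

For comparison, omit all probes of blocks $0,\dots,b-1$ and probes $0,\dots,j$ of block $b$. Since $K\ge2^{H+2}$,

$$\mathrm{OPT}(k)\le\sqrt h\,\big(4HK^b2^j+4HK^{b-1}2^H\big)\le5\sqrt h\,HK^b2^j.$$

Using $h\le d$ and $2^\eta\ge d/4$, we get $\rho_k\ge2^{\eta+r}/(5\sqrt3)\ge d\,2^r/35$. The last claim holds because $p$ is at distance at least $2^{j'}\sqrt h$ from every other location. $\square$

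**Lemma 3.4** *Fix $r$ and a set $S$ of pairs $(b,j)$. With probability $\Omega(\min\{1,|S|2^{-r}\})$, some $E(b,\nu,j,r)$ with $(b,j)\in S$ holds.*

*Proof.* Each event $F$ has probability $\pi=2^{-(r+\eta+1)}$. We first show that the corresponding event $E$ has probability at least $\pi/64$. This is clear for $h=1$.

For $h\ge2$, put $\theta=2^{-\eta-1}\le1/4$, so that $2^\eta\le h<1/\theta$. It suffices that one other coordinate has bit $j'$ equal to one and bits $j'+1,\dots,\ell$ zero, and that none of the remaining $h-2$ has bits $j'+1,\dots,\ell$ all zero. This is independent of $F$ and has probability

$$(h-1)\,\theta\,(1-2\theta)^{h-2}\ \ge\ \tfrac14\cdot4^{-2\theta h}\ \ge\ \tfrac1{64}.$$

Two distinct events $F$ with the same $r$ are either independent or disjoint. Indeed, if they involve a common bit, they are overlapping windows of the same number, and the top bit of the lower window would have to be both one and zero.

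Let $Y$ count the events $E$ that hold, over $(b,j)\in S$ and all $\nu$, and let $\mu=|S|h\pi\ge|S|2^{-r-1}$. Then $\mathbf E[Y]\ge\mu/64$. Since $E\subseteq F$, also $\mathbf E[Y^2]\le\mu+\mu^2$. By Cauchy–Schwarz,

$$\Pr[Y>0]\ \ge\ \frac{\mathbf E[Y]^2}{\mathbf E[Y^2]}\ \ge\ \frac{\mu}{4096\,(1+\mu)}.\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma 3.4 to all $BH/2=\Theta(\log n)$ pairs $(b,j)$. The probability $2^{-2H}$ of an irregular outcome is negligible compared with $2^{-H/4}$. So Lemma 3.3 gives

$$\Pr[R\ge d\,2^r/35]=\Omega(\min\{1,2^{-r}\log n\})\qquad\text{for }0\le r\le H/4.$$

Given $t\le\Delta^{1/200}$, take the least $r\ge0$ with $d\,2^r/35>t$. Then $2^r\le\max\{1,70t/d\}\le2^{H/4}$, and the tail bound follows. Integrating it from $d\log n\le\Delta^{1/500}$ to $\Delta^{1/200}$ gives the bound on $\mathbf E[R]$.

Taking $S=\{(0,0)\}$ instead gives $\Pr[\rho_{N-1}\ge d\,2^r/35]=\Omega(2^{-r})$ for $0\le r\le H/4$. Hence $\mathbf E[\rho_{N-1}]=\Omega(dH)=\Omega(d\log\Delta)$. The nearest-center statements follow in the same way from the last claim of Lemma 3.3. $\square$

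## 4 A Matching Upper Bound on the Tail

In this section $n,d,\Delta$ are arbitrary. We use a tail bound on distances in place of their expected distortion. For $\beta\ge1$, call a random 2-RHST a *$\beta$-tree* if, for all $x,y\in\Gamma$ and $u>0$,

$$\mathrm{DIST}_T(x,y)\ge\|x-y\|\qquad\text{and}\qquad\Pr[\mathrm{DIST}_T(x,y)>u]\le\frac{\beta\,\|x-y\|}{u}.$$

Put $\widehat R=\max_k\mathrm{OPT}_T(k)/\mathrm{OPT}(k)$. Every point joins a center that is nearest in the tree, so Theorem 2.1 gives $R\le\widehat R$.

**Theorem 4.1** *For every $\beta$-tree, every input and every $t>0$,*

$$\Pr[\widehat R>t]=O\big(\beta\log(2dn\Delta)/t\big).$$

**Lemma 4.2** *The shifted quadtree is a $4d$-tree. There is also an oblivious $O(\sqrt d)$-tree.*

*Proof.* For the quadtree, let $\sigma$ be the largest power of two that is at most $u/(2\sqrt d)$. If $\sigma<1$, the required bound is trivial for $x\neq y$. Otherwise, $\mathrm{DIST}_T(x,y)>u$ implies that the grid of side $\sigma$ separates $x$ and $y$. This has probability at most $\|x-y\|_1/\sigma\le4d\|x-y\|/u$.

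For the second claim we use the ball carving of Charikar et al. [3]. For every $\sigma>0$, a finite subset of $\mathbb R^d$ has a random partition into parts of diameter at most $\sigma$ that separates each pair $x,y$ with probability $O(\sqrt d\,\|x-y\|/\sigma)$. Let $\Pi_\ell$ be such a partition of $\Gamma$ with $\sigma=2^{\ell-1}$, for $0\le\ell<L$. Here $L$ is chosen so that $2^{L-1}\ge\sqrt d\,\Delta$, and $\Pi_L=\{\Gamma\}$.

The nodes of level $\ell$ are the parts of the common refinement of $\Pi_\ell,\dots,\Pi_L$, and the edges from them to their children have length $2^{\ell-1}$. If $\mathrm{lca}(x,y)$ has level $\ell\ge1$, then $\mathrm{DIST}_T(x,y)=2^{\ell+1}-2\ge\|x-y\|$. If this distance exceeds $u$, then $x$ and $y$ are separated by $\Pi_{\ell-1}$, whose diameter bound $2^{\ell-2}$ exceeds $u/8$. A union bound over such levels is a geometric sum, and equals $O(\sqrt d\,\|x-y\|/u)$. $\square$

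We prove Theorem 4.1 in two steps. First we reduce all values of $k$ to a single list of pairs. Then we prove a maximal inequality that needs no independence between the pairs.

### 4.1 One List of Pairs for All $k$

The next lemma is a form of the nesting technique of Plaxton [13] and Lin et al. [12]. It is used only in the analysis.

**Lemma 4.3** *There are pairs of distinct locations $(x_i,y_i)$ and positive integers $\omega_i$, for $1\le i<N$, with the following properties. Index them so that $g_i=\omega_i\|x_i-y_i\|$ is non-increasing. Then for all $k<N$:*

*(i) $\sum_{i\ge k}g_i\le24\,\mathrm{OPT}(k)$.*

*(ii) For every tree $T$ and every set $I$ of $k-1$ indices, $\mathrm{OPT}_T(k)\le\sum_{i\notin I}\omega_i\,\mathrm{DIST}_T(x_i,y_i)$.*

*Proof.* We move the input points in stages. After stage $j$ they occupy a set $S_j$ of locations and have travelled a total distance $M_j$. Initially $S_0$ is the set of all locations and $M_0=0$.

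In stage $j\ge1$, let $k_j$ be the least number of centers with optimal cost at most $6^j$, and take an optimal set of $k_j$ centers. The points in their current positions have cost at most $M_{j-1}+6^j$ for these centers. Replace each center by a nearest element of $S_{j-1}$. This at most doubles the cost, and defines $S_j\subseteq S_{j-1}$ with $|S_j|\le k_j$.

For each $x\in S_{j-1}\setminus S_j$, move all points at $x$ to a nearest $y\in S_j$. Record the pair $(x,y)$, with $\omega$ equal to the number of points moved. Then $M_j\le3M_{j-1}+2\cdot6^j$, so $M_j\le4\cdot6^j$ by induction. Eventually $|S_j|=1$ and $N-1$ pairs have been recorded.

Given $k$, take the least $j\ge1$ with $\mathrm{OPT}(k)\le6^j$. At most $k_j-1\le k-1$ pairs are recorded after stage $j$. The values $g_i$ of all other pairs sum to $M_j\le4\cdot6^j\le24\,\mathrm{OPT}(k)$. This proves (i).

The pairs form a rooted spanning tree of the locations, in which $\omega_i$ is the weight of the subtree of $x_i$. Delete the pairs in $I$ and open the top location of each of the $k$ components. The triangle inequality for $\mathrm{DIST}_T$ gives (ii). $\square$

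### 4.2 A Maximal Inequality

A pair with a huge tree distance can be deleted at the price of one center. The point of the next lemma is that the large values left after such deletions have a total effect that telescopes over the scales.

**Lemma 4.4** *Let $g_1\ge\dots\ge g_M\ge1$ and $G_k=\sum_{i\ge k}g_i$, and let $m$ be an integer with $G_1<2^m$. Let $Z_1,\dots,Z_M\ge0$ be arbitrarily dependent random variables with $\Pr[Z_i>u]\le g_i/u$ for all $u>0$. Let $Z_k^*$ be the sum of all but the $k-1$ largest of them. Then*

$$\Pr\big[\exists k\le M:\ Z^*_k>t\,G_k\big]\le 66m/t.$$

*Proof.* For $0\le j\le m$ define

$$J_j=\{i:2^j\le G_i<2^{j+1}\},\qquad U_j=J_0\cup\dots\cup J_j,$$

$$q_j=|J_j|,\qquad f_j=\frac{2^j}{q_j+1},\qquad \phi_j=2^jf_j.$$

The set $U_j$ is a suffix of the indices, and $\sum_{i\in U_j}g_i<2^{j+1}$.

*The sequence $\phi_j$ is non-decreasing.* We must show that $q_{j+1}+1\le4(q_j+1)$, which is clear if $J_{j+1}$ is empty. Otherwise let $i$ be its last index. We have $G_i\ge2^{j+1}$, and the indices in $U_{j-1}$ (empty for $j=0$) contribute less than $2^j$. So the $q_j+1$ indices in $\{i\}\cup J_j$ contribute more than $2^j$. The largest of their values is $g_i$, so $g_i>f_j$. Every index of $J_{j+1}$ thus has value above $f_j$, and these values sum to less than $2^{j+2}$. Hence $q_{j+1}<4(q_j+1)$, as required.

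Since $q_0\le1$ and $q_m=0$, we also have $\phi_m/\phi_0\le2^{2m+1}$.

*Bad events.* Put $\tau=t/6$. For $1\le j\le m$, let $\mathcal A_j$ be the event that more than $q_j$ indices $i\in U_j$ have $Z_i>\tau f_j$. By Markov's inequality,

$$\Pr[\mathcal A_j]\le\frac{2^{j+1}}{\tau f_j\,(q_j+1)}=\frac2\tau.$$

Let $\mathcal B_j$ be the event that $Y_j>\tau2^j$, where

$$Y_j=\sum_{l\le j}\ \sum_{i\in J_l}\big(\min\{Z_i,\tau f_j\}-\tau f_l\big)_+ .$$

A summand vanishes if $f_j\le f_l$. Otherwise its expectation is at most

$$\int_{\tau f_l}^{\tau f_j}\frac{g_i}{u}\,du=g_i\ln\frac{f_j}{f_l}\le g_i\ln\frac{\phi_j}{\phi_l}.$$

As $\phi_j\ge\phi_l$, the last bound is valid in both cases. Markov's inequality now gives

$$\sum_{j=1}^m\Pr[\mathcal B_j]\le\frac2\tau\sum_{l<j}2^{l-j}\ln\frac{\phi_j}{\phi_l}=\frac2\tau\sum_{v=0}^{m-1}\ln\frac{\phi_{v+1}}{\phi_v}\sum_{l\le v<j}2^{l-j}\le\frac4\tau\ln\frac{\phi_m}{\phi_0}.$$

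So some $\mathcal A_j$ or $\mathcal B_j$ occurs with probability at most $(2m+4(2m+1)\ln2)/\tau\le11m/\tau=66m/t$.

*No bad event.* Suppose that none occurs. Given $k$, choose $j$ with $k\in J_{j-1}$, so that $1\le j\le m$. All indices outside $U_j$, and all $q_j$ indices of $J_j$, are smaller than $k$. With $k-1$ deletions we can therefore delete every index outside $U_j$, and also the at most $q_j$ indices in $U_j$ with $Z_i>\tau f_j$. It follows that

$$Z_k^*\le\sum_{i\in U_j}\min\{Z_i,\tau f_j\}\le\sum_{l\le j}q_l\,\tau f_l+Y_j\le3\tau2^j\le6\tau G_k=t\,G_k.\qquad\square$$

*Proof of Theorem 4.1.* Take the pairs of Lemma 4.3 and set $Z_i=\omega_i\,\mathrm{DIST}_T(x_i,y_i)/\beta$. Then $\Pr[Z_i>u]\le g_i/u$ and $g_i\ge1$. Also $G_1\le24\,\mathrm{OPT}(1)\le24n\sqrt d\,\Delta$, so we can take $m=O(\log(2dn\Delta))$.

By Lemma 4.3, $\mathrm{OPT}_T(k)\le\beta Z^*_k$ and $G_k\le24\,\mathrm{OPT}(k)$. So $\widehat R>t$ implies that $Z_k^*>\frac{t}{24\beta}G_k$ for some $k$, and Lemma 4.4 applies. $\square$

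Under $(\star)$, Theorem 4.1 with $\beta=4d$ matches the tail in Theorem 3.1.

### 4.3 Choosing Between Two Trees

The ratio $\widehat R$ cannot be read off the tree, since $\mathrm{OPT}(k)$ is unknown. However, one tree can serve as a benchmark for another.

---

**Algorithm 1** Better of two trees

1. Draw two independent $\beta$-trees $T_1,T_2$ and run the greedy procedure on both.
2. Compute $\kappa_1=\max_k\dfrac{\mathrm{OPT}_{T_1}(k)}{\mathrm{OPT}_{T_2}(k)}$ and $\kappa_2=\max_k\dfrac{\mathrm{OPT}_{T_2}(k)}{\mathrm{OPT}_{T_1}(k)}$.
3. Return the hierarchy of $T_1$ if $\kappa_1\le\kappa_2$, and that of $T_2$ otherwise.

---

**Theorem 4.5** *Algorithm 1 has $\mathbf E[R]=O(\alpha\log\alpha)$, where $\alpha=O(\beta\log(2dn\Delta))$. Under $(\star)$, this is $O(d\log n\log\log n)$ for shifted quadtrees and $O(\sqrt d\log n\log\log n)$ for ball carving.*

*Proof.* By Theorem 4.1 we can choose $\alpha\ge2$ so that each tree has $\Pr[\widehat R_i>t]\le\alpha/t$. Since $\mathrm{OPT}_{T_1}(k)\ge\mathrm{OPT}(k)$, we have $\kappa_2\le\widehat R_2$. So if $T_1$ is returned, then

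$$\widehat R_1\le\kappa_1\widehat R_2\le\kappa_2\widehat R_2\le\widehat R_2^{\,2}.$$

The symmetric statement holds if $T_2$ is returned. Hence $R>t$ requires one tree to have $\widehat R_i>t$ and the other to have $\widehat R_{3-i}>\sqrt t$. By independence,

$$\Pr[R>t]\le\frac{2\alpha}{t}\,\min\left\{1,\frac{\alpha}{\sqrt t}\right\}.$$

Integrating over $[0,\alpha]$, $[\alpha,\alpha^2]$ and $[\alpha^2,\infty)$ gives $\mathbf E[R]\le\alpha+2\alpha\ln\alpha+4\alpha$. $\square$

The parallel algorithm of [4] already sorts the centers by the decrease in tree cost that each one brings, and the values $\mathrm{OPT}_T(k)$ are the suffix sums of this list. Prefix sums and maxima are standard parallel primitives [8]. So with quadtrees, Algorithm 1 keeps the asymptotic round, memory and work bounds of [4].

## 5 A Barrier for All Oblivious Trees

We now allow arbitrary trees in the sense of Section 2. They need not dominate Euclidean distances or be well separated. The instance has about $\log n/\log\log n$ independent gadgets, and each one governs a different $k$. Whatever the tree, each gadget has a small chance of defeating it, and one success is enough.

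**Theorem 5.1** *There is a constant $c>0$ such that the following holds under $(\star)$. Let $T_1,\dots,T_q$ be oblivious trees with any joint distribution, where $1\le q\le n^{c/\log\log n}$. Then there is an input on which, with probability at least $0.99$, the greedy procedure has*

$$R=\Omega\left(\frac{\sqrt d\,\log n}{\log(2q)\,\log\log n}\right)$$

*on every one of the $q$ trees.*

We redefine the parameters for this section:

$$d_0=\lceil d/4\rceil,\qquad K=\lceil\log^2n\rceil,\qquad B=\left\lfloor\frac{\log n}{4\log K}\right\rfloor,$$

$$\Lambda=\left\lfloor\frac{B}{2\ln(100q)}\right\rfloor,\qquad \gamma=\frac{\sqrt{d_0}\,\Lambda}{400}.$$

For small enough $c$ we have $\Lambda\ge800$, and hence $2\le\gamma\le K$. For $1\le j\le B$, let $U_j$ be the box $\{1,\dots,\Lambda\}^{d_0}\times\{0\}^{d-d_0}$ translated by $2jKe_1$. These boxes lie in $\Gamma$ and are at distance at least $K$ from each other.

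Independently in each box, choose a uniformly random axis-parallel edge of length one. Its lower endpoint is the probe $p_j$ and its upper endpoint is the anchor $a_j$. Then sample $2^{d_0+1}$ independent uniform points of $U_j$. The distinct samples at distance at least $\gamma$ from $p_j$ are the cloud points of gadget $j$.

Probe $p_j$ has weight $K^j$, each anchor has weight $K^{B+1}$, and each cloud point has weight $2BK^{B+1}$. Lemma 2.3 applies, and the total weight is at most $\sqrt n\cdot\mathrm{polylog}\,n\le n$.

Say that gadget $j$ *defeats* $T$ if $\mathrm{lca}(p_j,a_j)$ contains a cloud point of gadget $j$.

**Lemma 5.2** *Each gadget defeats any fixed tree with probability at least $1/(2\Lambda)$.*

*Proof.* Write $U=U_j$. Partition $U$ by the maximal nodes of the tree that contain at most $2^{-d_0}|U|$ points of $U$. Leaves satisfy this size condition, so every point is covered. Let $Y$ be uniform in $U$, and let $\Pi$ be its part. The Shannon entropy satisfies $\mathrm{Ent}(\Pi)\ge d_0$.

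We use the standard argument behind Han's inequality [10]. Let $Y_{<\nu}$ denote the coordinates before $\nu$, and $Y_{-\nu}$ all coordinates other than $\nu$. The coordinates are independent and conditioning reduces entropy, so

$$\mathrm{Ent}(\Pi)=\sum_{\nu=1}^{d_0}\big(\mathrm{Ent}(Y_\nu)-\mathrm{Ent}(Y_\nu\mid\Pi,Y_{<\nu})\big)\le\sum_{\nu=1}^{d_0}\big(\mathrm{Ent}(Y_\nu)-\mathrm{Ent}(Y_\nu\mid\Pi,Y_{-\nu})\big)=\sum_{\nu=1}^{d_0}\mathrm{Ent}(\Pi\mid Y_{-\nu}).$$

Call an edge *cut* if its endpoints lie in different parts. An axis-parallel line with $z$ cut edges meets at most $z+1$ parts, and $\log(z+1)\le z$ for integers $z\ge0$. So the average line has at least one cut edge, and $\{p_j,a_j\}$ is cut with probability at least $1/\Lambda$. When it is cut, maximality implies that $\mathrm{lca}(p_j,a_j)$ contains more than a $2^{-d_0}$ fraction of $U$.

A point at distance less than $\gamma$ from $p_j$ differs from it by less than $\sqrt2\,\Lambda/400$ in at least half of the $d_0$ coordinates. For a uniform point, each coordinate has this property with probability at most $2\sqrt2/400+1/\Lambda\le1/64$. So such points form at most a fraction

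$$2^{d_0}\cdot64^{-d_0/2}=4^{-d_0}\le2^{-d_0-1}$$

of $U$. Given a cut edge, each sample therefore becomes a cloud point inside $\mathrm{lca}(p_j,a_j)$ with probability at least $2^{-d_0-1}$. At least one sample does so with probability at least $1-1/e>1/2$. $\square$

**Lemma 5.3** *If gadget $j$ defeats $T$, then $\rho_{N-j}\ge\gamma/2$.*

*Proof.* Let $k=N-j$. Omitting $p_1,\dots,p_j$ shows that $\mathrm{OPT}(k)\le2K^j$. Call the other $k$ locations *heavy*. Each of them has weight at least $K^{j+1}$.

If some cluster contains two heavy locations, then by Observation 2.2 it costs at least $K^{j+1}\ge\gamma K^j$. Otherwise each of the $k$ clusters contains exactly one heavy location. The one in the cluster of $p_j$ cannot be $a_j$, because Lemma 2.3(ii) would then put a cloud point in that cluster as well. Every other heavy location is at distance at least $\gamma$ from $p_j$. So by Observation 2.2, the cost is again at least $\gamma K^j$. $\square$

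*Proof of Theorem 5.1.* Fix the $q$ trees. The gadgets are independent, so by Lemma 5.2 a given tree escapes all of them with probability at most $e^{-B/(2\Lambda)}\le1/(100q)$. Hence all $q$ trees are defeated with probability at least $0.99$ over the input. By Lemma 5.3, each of them then has $R\ge\gamma/2$, which is the claimed bound.

The input distribution does not depend on the trees. Averaging over the trees therefore gives one input on which this happens with probability at least $0.99$. $\square$

## 6 Conclusions

Under $(\star)$, the guarantee of [4] for all $k$ is the true expected ratio of the shifted quadtree, and its two logarithms have different causes. The factor $\log\Delta$ comes from a heavy tail, and a second tree reduces it to $O(\log\log n)$. The factor $\log n$ survives, up to $\log\log n$, for the greedy procedure on any constant number of oblivious trees.

Two questions remain. Can a single oblivious tree achieve $\mathbf E[R]=O(\sqrt d\log n)$? And is the factor $\log\log n$ in Theorem 5.1 necessary?
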